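\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{protocol}{Protocol}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ch}[1]{\mathsf{#1}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CA}{C_{WSK}^{\mathcal A}}
\newcommand{\CM}{C_{WSK}^{\mathcal M}}

\begin{document}
\title{Wiretap Secret Key Capacity of Markov Trees:\\
Cuts Decide Feasibility but Not Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret key agreement on a wiretapped Markov tree. The terminals'
variables form a Markov chain on a tree, and the adversary observes every
terminal through a separate, arbitrary channel. Private randomization and
unlimited public discussion are allowed. For every such source with finite
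alphabets and every set of users, we prove that a positive key rate is
achievable if and only if it is achievable across each cut that separates the
users. If the transition probabilities are positive, the capacity is within an
explicit factor of the smallest two-terminal capacity of an edge needed to
connect the users. The factor depends only on the maximum degree and a Doeblin
coefficient. Without a condition of this kind no comparison of rates is
possible: we construct three-terminal chains in which all cuts have arbitrarily
large capacity and the key capacity is arbitrarily small. For scalar Gaussian
trees with Gaussian wiretaps we find the feasibility threshold in closed form.
A formula for the capacity itself remains unknown, even for two terminals.
\end{abstract}

\section{Introduction}

In the source model of secret key agreement (SKA), terminals
$\mc M=\{1,\ldots,m\}$ observe independent samples of correlated variables
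$X_{\mc M}=(X_1,\ldots,X_m)$. The users in a set $\mc A\subseteq\mc M$ want a
common key, and the other terminals help them. All messages are public. The
adversary, Eve, reads them and also observes a variable $Z$ correlated with
$X_{\mc M}$. The largest rate of a key hidden from her is the \emph{wiretap
secret key (WSK) capacity}.

A \emph{cut} divides the terminals into two groups. If each group is treated as
one party, we obtain a two-terminal source. When both groups contain users, its
capacity is an upper bound on the WSK capacity. For the basic solved tree
models, the weakest cut gives the capacity exactly. We ask how much of this
principle survives on a general Markov tree when every terminal is wiretapped.
Table~\ref{tab} summarizes the answer.

\begin{table}[h]
\caption{Results for wiretapped Markov trees.}\label{tab}
\centering
\begin{tabular}{lll}
Source & Result & Statement\\ \hline\hline
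Finite alphabets & A key exists iff every separating cut admits one
 & Theorem~\ref{thm:main}\\
Finite, positive transitions & Weakest edge gives the rate up to an explicit
 factor & Theorem~\ref{thm:rate}\\
Scalar Gaussian & Closed-form feasibility threshold & Theorem~\ref{thm:gauss}\\
Some finite three-terminal chains & All cuts are large, the capacity is small
 & Theorem~\ref{thm:gap}\\ \hline
\end{tabular}
\end{table}

\subsection{Related Works}

\paragraph*{\textbf{Capacity results}}
The two-terminal problem is due to Maurer~\cite{M93} and to Ahlswede and
Csisz\'ar~\cite{AC93}. Csisz\'ar and Narayan~\cite{CN04} solved the
multiterminal problem without side information. On a Markov tree their answer
is the least mutual information of an edge needed to connect the users. They
also introduced wiretapped Markov trees. Their claim of a general capacity
formula for this model was corrected in~\cite{CN08}, which treats a case with
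one wiretapped terminal.

Poostindouz and Safavi-Naini~\cite{PS} proved a weakest-edge formula for
Tree-PIN, where the edges carry independent pairs of variables. They assume
that each pair leaks separately and through one endpoint only, and they point
out that the wiretapped Markov tree is unsolved. Vippathalla et
al.~\cite{VCKZ} solved Tree-PIN with noiseless edges and a linear wiretapper.

\paragraph*{\textbf{Positivity of the key rate}}
For two terminals, discarding samples in public can create an advantage over
Eve~\cite{M93,MW99}; see~\cite{Naito} for a Gaussian example. Orlitsky and
Wigderson~\cite{OW93}, and Gohari, G\"unl\"u and Kramer~\cite{GGK}, gave
multi-letter characterizations of positive capacity. Ac\'in, Cirac and
Masanes~\cite{ACM} used cuts to show that certain multiterminal sources yield
no key. Our first theorem goes in the opposite direction, from cuts to a
protocol.

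\paragraph*{\textbf{Converse techniques}}
Gohari and Anantharam~\cite{GA10} bound the capacity by comparing Eve with an
auxiliary receiver. Such comparisons also appear in~\cite{GGK}. That the key
rate can vanish even when Eve cannot remove the correlation by processing her
own data was shown by Pauwels, Gisin and Renner~\cite{PGR}. Our converse uses
auxiliary receivers, the $\chi^2$ description of less noisy channels
from~\cite{MP18}, and averaging over a random set of revealed samples as
in~\cite{Mon08}.

\subsection{Our Contributions}

\paragraph*{\textbf{Main results}}
We prove that on every finite wiretapped Markov tree, SKA is feasible exactly
when it is feasible across each cut separating the users. The supports and the
wiretap channels are arbitrary. The difficulty is that a protocol for a cut may
process the data of a whole group jointly and in secret, while the members of
that group may be unable to share any secret. We show that each edge either
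yields a key for a combinatorial reason, or forces a product structure on the
support of the source. Edges of the first kind let their endpoints pool data.
Across edges of the second kind, public selection of samples makes the distant
wiretaps useless.

When the transition probabilities are positive, the selection has an explicit
cost. This determines the capacity in terms of single edges, up to a factor
that depends neither on the wiretaps nor on the number of terminals.

\paragraph*{\textbf{Gaussian trees}}
For unit-variance scalar Gaussian variables with edge correlations $\rho_{ij}$
and Gaussian wiretaps of signal-to-noise ratios $s_j>0$, a key exists if and
only if $2|\rho_{ij}|/(1-\rho_{ij}^2)>\sqrt{s_is_j}$ on every edge needed to
connect the users.

\paragraph*{\textbf{Failure of the weakest-cut formula}}
For every $R$ and $\epsilon>0$ we give a finite wiretapped Markov chain with
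three terminals whose cuts all have capacity at least $R$, and whose WSK
capacity is at most $\epsilon$. Its terminals even form a Tree-PIN. Thus the
weakest-edge principle of~\cite{PS} fails by an unbounded factor when leakage
occurs per terminal, even if exact cut capacities are used.

For general finite alphabets, our positive results are reductions to two
terminals. They do not give a single-letter test or a capacity formula for the
two-terminal problem.

\subsection{Organization}
Section~\ref{sec:model} fixes the model and the tools.
Section~\ref{sec:main} proves the feasibility theorem, and
Section~\ref{sec:rate} the bounds on the rate. Section~\ref{sec:gauss} treats
Gaussian trees, and Section~\ref{sec:gap} the gap between cuts and capacity.
Section~\ref{sec:concl} concludes.

\section{Multiterminal Source Model for SKA}\label{sec:model}

Alphabets are finite except in Section~\ref{sec:gauss}. Logarithms are binary,
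$h$ is the binary entropy function, and $|\mc A|\ge2$. Terminal $j$ holds
$X_j^n$ and independent private randomness, and Eve holds $Z^n$. The terminals
talk for finitely many rounds over an authenticated public channel. The
transcript is $\F$.

\begin{definition}
A rate $R$ is achievable if there are protocols with outputs $K_j$,
$j\in\mc A$, and variables $K\in\mc K$ such that, as $n\to\infty$,
$\frac1n\log|\mc K|\to R$, each $\Pr\{K_j\ne K\}\to0$, and the statistical
distance between $(K,\F,Z^n)$ and $(U,\F,Z^n)$ tends to zero. Here $U$ is
uniform on $\mc K$ and independent of $(\F,Z^n)$. The supremum of achievable
rates is $\CA$. For two terminals holding $X$ and $Y$ we write $C(X;Y\|Z)$.
\end{definition}

We use the following standard facts. Capacity does not decrease if the
terminals receive more data or if $Z$ is degraded. For Markov chains
$V-Y-(X,Z)$ and $J-Z-(X,Y)$,
\begin{equation}\label{eq:two}
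I(V;X)-I(V;Z)\le C(X;Y\|Z)\le I(X;Y|J)
\end{equation}
\cite{M93,AC93,MW99}. The lower bound also holds for real-valued $Z$, and the
upper bound for real-valued sources. The probability of a transcript, given all
observations and private randomness, is a product of one factor for each
terminal. We call this the \emph{product property}. By Fano's inequality and
continuity of entropy, a protocol achieving a rate satisfies
\begin{equation}\label{eq:fano}
H(K_i|K_j)=o(n),\qquad \log|\mc K|\le H(K_i|\F,Z^n)+o(n)\qquad(i,j\in\mc A).
\end{equation}

The capacity of a cut $(\mc B,\mc B^c)$ is $C(X_{\mc B};X_{\mc B^c}\|Z)$. It is
at least $\CA$ if the cut \emph{separates} $\mc A$, that is, if both sides meet
$\mc A$. The \emph{pair rate} of terminals $i,j$ is $C_{WSK}^{\{i,j\}}$, with
all other terminals helping.

\begin{lemma}[Composition]\label{lem:comp}
\begin{enumerate}
\item[(a)] Suppose that a public procedure, applied to each sample separately,
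accepts with probability $p$. Suppose that, given acceptance, terminals $i,j$
hold $X',Y'$ and Eve's view of the sample is a degraded version of $Z'$. Then
their pair rate is at least $p\,C(X';Y'\|Z')$.
\item[(b)] Suppose that every edge of a tree on $\mc N\subseteq\mc M$ has
positive pair rate. Then $C_{WSK}^{\mc N}>0$. Moreover, using $O(n)$ additional
samples, any chosen terminal of $\mc N$ can learn $X_{\mc N}^n$, while Eve's
view of this transfer is asymptotically independent of the $n$ original samples.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Given the acceptance pattern, the accepted samples are IID and independent
of the others. Their number is $pn+o(n)$ with high probability.

(b) Generate keys for the edges from disjoint blocks of samples. Use them as
one-time pads to pass a random key, or the observations, along the tree. With
ideal pads the ciphertexts are independent of the messages. Using the actual
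keys changes the joint law by a vanishing statistical distance.
\end{IEEEproof}

The next lemma is the single-letter criterion of~\cite{GGK}. We recall its
proof to show that $Z$ need not be finite.

\begin{lemma}[Repetition]\label{lem:rep}
Let $X,Y$ be bits with $p_{ab}=\Pr\{X=a,Y=b\}$ and $p_{00}p_{11}>0$. Let $Q_a$
be the law of $Z$ given $X=Y=a$, and let $B=\int\sqrt{dQ_0\,dQ_1}$. If
$B^2>r:=p_{01}p_{10}/(p_{00}p_{11})$, then $C(X;Y\|Z)>0$.
\end{lemma}
\begin{IEEEproof}
Each party accepts a block of $2L$ samples if it reads $0^L1^L$ or $1^L0^L$,
and records which. Given that both accept, the recorded bits $X',Y'$ differ
with probability at most $r^L$, so $H(Y'|X')=O(Lr^L)$. Given that they agree,
Eve faces two equally likely laws, $(Q_0\times Q_1)^L$ and $(Q_1\times Q_0)^L$.
By Chernoff's theorem and symmetry her error probability is $B^{2L}e^{-o(L)}$.
Hence $H(Y'|Z^{2L})>H(Y'|X')$ for large $L$. Apply~\eqref{eq:two} and
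Lemma~\ref{lem:comp}(a).
\end{IEEEproof}

\section{Feasibility of SKA on Wiretapped Markov Trees}\label{sec:main}

Let $G=(\mc M,\mc E)$ be a tree. Deleting an edge $e=ij$ leaves two sides,
$\mc B_i\ni i$ and $\mc B_j\ni j$. When $e$ is fixed, we write a configuration
as $x=(u,v)$, with $u$ on $\mc B_i$ and $v$ on $\mc B_j$.

\begin{definition}[Wiretapped Markov tree~\cite{CN04,PS}]
The source is a wiretapped Markov tree on $G$ if
$X_{\mc B_i}-X_i-X_j-X_{\mc B_j}$ for every edge $ij$, and
$Z=(Z_1,\ldots,Z_m)$ with $P_{Z|X_{\mc M}}=\prod_jP_{Z_j|X_j}$.
\end{definition}

For each edge $e=ij$ we therefore have
\begin{equation}\label{eq:fact}
P_{X_{\mc M}}(u,v)=P_{X_iX_j}(x_i,x_j)\,a_e(u)\,b_e(v),
\end{equation}
where $a_e(u)=\Pr\{X_{\mc B_i}=u|X_i=x_i\}$ and $b_e$ is defined likewise. Let
$D_e=C(X_{\mc B_i};X_{\mc B_j}\|Z)$. Let $\mc E_{\mc A}$ be the edge set of the
smallest subtree containing $\mc A$.

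\begin{theorem}\label{thm:main}
For every finite wiretapped Markov tree and every $\mc A$, the following are
equivalent:
\begin{enumerate}
\item[(i)] $\CA>0$;
\item[(ii)] every cut separating $\mc A$ has positive capacity;
\item[(iii)] $D_e>0$ for every $e\in\mc E_{\mc A}$.
\end{enumerate}
\end{theorem}

The proof rests on the structure of the support $\Omega$ of $X_{\mc M}$. Call
two symbols of terminal $j$ \emph{confusable} if some value of $Z_j$ has
positive probability under both. For $x,x'\in\Omega$, write $x\sim x'$ if $x_j$
and $x'_j$ are confusable for every $j$. The connected components of the graph
$(\Omega,\sim)$ are called \emph{classes}. Let $T$ be the class of $X_{\mc M}$.
All configurations compatible with one value of $Z$ are mutually adjacent, so
$T$ is a function of $Z$.

An edge $ij$ is \emph{rigid} if there are $x\sim x'$ in $\Omega$ with
$P_{X_iX_j}(x_i,x'_j)=0$. The rigid edges divide $\mc M$ into connected
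\emph{clusters}, some of which may be single terminals. Let $\mc N_j$ be the
cluster of $j$. For an edge $e=ij$ that is not rigid, define
\[
L_e=C\big(X_{\mc N_i},T\,;\,X_{\mc N_j},T\,\big\|\,
Z_{\mc N_i},Z_{\mc N_j},T\big).
\]

\begin{lemma}[Structure]\label{lem:box}
Every class is the Cartesian product of its projections on the clusters.
\end{lemma}

\begin{lemma}[The converse]\label{lem:conv}
If $e$ is not rigid, then $D_e\le L_e$.
\end{lemma}

\begin{lemma}[The achievability]\label{lem:ach}
If $e$ is rigid, or if it is not rigid and $L_e>0$, then its endpoints have
positive pair rate.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The cut bound gives (i)$\Rightarrow$(ii), and (iii) is a special case of (ii).
Under (iii), Lemmas~\ref{lem:conv} and~\ref{lem:ach} give a positive pair rate
on every edge of $\mc E_{\mc A}$. Lemma~\ref{lem:comp}(b) then gives (i).
\end{IEEEproof}

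\subsection{Proofs of the Structure, Converse and Achievability Lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:box}]
Fix an edge that is not rigid. By~\eqref{eq:fact}, if $(u,v)\sim(u',v')$, then
$(u,v')$ and $(u',v)$ lie in $\Omega$. Since confusability is defined one
terminal at a time, both are adjacent to $(u,v)$.

Take a path $(u_0,v_0)\sim\cdots\sim(u_\ell,v_\ell)$ in a class $\Gamma$. We
claim that every $(u_s,v_t)$ is in $\Gamma$, by induction on $|s-t|$. If $s<t$,
then $(u_s,v_{t-1})$ and $(u_{s+1},v_t)$ are in $\Gamma$ by induction. They are
adjacent, so $(u_s,v_t)\in\Gamma$. The case $s>t$ is symmetric. Thus any two
members of $\Gamma$ may exchange sides across any edge that is not rigid, and
the result stays in $\Gamma$.

Now take $x,x'\in\Gamma$ and a cluster $\mc N$. No edge leaving $\mc N$ is
rigid. Starting from $x'$, replace the far side of each such edge by the
corresponding part of $x$. The result is in $\Gamma$, equals $x'$ on $\mc N$,
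and equals $x$ elsewhere. Changing one cluster at a time proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conv}]
Give $T$ to both sides, and degrade Eve's observation to
$(Z_{\mc N_i},Z_{\mc N_j},T)$. Neither step lowers the capacity. By
Lemma~\ref{lem:box}, conditioning on $T$ multiplies~\eqref{eq:fact} by a
function of $u$ and a function of $v$. Hence, given $(X_{\mc N_i},T)$, the rest
of $X_{\mc B_i}$ is independent of $(X_{\mc B_j},Z_{\mc N_i},Z_{\mc N_j})$. The
first party can therefore generate it with private randomness. The same holds
for the second party, so the resulting capacity is $L_e$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ach}]
Suppose first that $e=ij$ is rigid, as witnessed by $x\sim x'$. Then
$x_i\ne x'_i$ and $x_j\ne x'_j$. Keep the samples with $X_i\in\{x_i,x'_i\}$ and
$X_j\in\{x_j,x'_j\}$, and read the primed symbols as $1$. In
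Lemma~\ref{lem:rep} we have $r=0$. We also have $B>0$, because $x$ and $x'$ can
produce the same value of $Z$. So the pair rate is positive.

Suppose next that $e$ is not rigid. Choose a reference point $x^\Gamma$ in each
class $\Gamma$. For $y$ in the projection of $\Gamma$ on $\mc N_i$, let
$u^\Gamma(y)$ be the configuration of $\mc B_i$ that equals $y$ on $\mc N_i$
and $x^\Gamma$ elsewhere. Lemma~\ref{lem:box} gives $a_e(u^\Gamma(y))>0$. Put
\[
\alpha_\Gamma(y)=\frac{\sum_u a_e(u)}{a_e(u^\Gamma(y))},
\]
where $u$ runs over the members of the projection of $\Gamma$ on $\mc B_i$ that
equal $y$ on $\mc N_i$. Put $\alpha_\Gamma(y)=0$ for all other $y$. Define
$\beta_\Gamma$ in the same way on the side of $j$. Choose $t>0$ such that all
values of $t\alpha_\Gamma$ and $t\beta_\Gamma$ are at most one.

\begin{protocol}[Isolating an edge]\leavevmode
\begin{enumerate}
\item Terminal $i$ secretly collects $X_{\mc N_i}^n$, and terminal $j$ secretly
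collects $X_{\mc N_j}^n$.
\item For each sample, terminal $i$ announces a uniformly random class
$\Gamma$.
\item Every terminal $k\notin\mc N_i\cup\mc N_j$ accepts the sample if
$X_k=x_k^\Gamma$.
\item Terminal $i$ accepts with probability $t\alpha_\Gamma(X_{\mc N_i})$, and
terminal $j$ with probability $t\beta_\Gamma(X_{\mc N_j})$.
\item Terminals $i$ and $j$ run a two-party protocol on the samples that pass
all tests.
\end{enumerate}
\end{protocol}

Step 1 costs $O(n)$ additional samples, by the rigid case and
Lemma~\ref{lem:comp}(b). Let $g$ be the number of classes. By~\eqref{eq:fact}
and Lemma~\ref{lem:box}, the probability that $\Gamma$ is announced, all tests
are passed, and the two clusters hold $y$ and $y'$ is
\[
\frac{t^2}{g}\,\Pr\{T=\Gamma,\ X_{\mc N_i}=y,\ X_{\mc N_j}=y'\}.
\]
An accepted sample, together with its announced class, thus has exactly the law
that defines $L_e$. Every other terminal has a symbol fixed by $\Gamma$, so Eve
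could have generated its wiretap output herself. Lemma~\ref{lem:comp}(a) now
gives a positive pair rate.
\end{IEEEproof}

\begin{example}
If $X_{\mc M}$ has full support, no edge is rigid and Step 1 is empty. At the
other extreme, take a Tree-PIN whose edges carry independent variables $V_e$,
each known exactly to both endpoints, with arbitrary wiretaps at the terminals.
Then $e$ is rigid exactly when $H(V_e|Z)>0$.
\end{example}

\section{Capacity Bounds for Wiretapped Markov Trees}\label{sec:rate}

For $e=ij$, let $C_e=C(X_i;X_j\|Z_i,Z_j)$ be the capacity of the chain
$Z_i-X_i-X_j-Z_j$ on its own. For adjacent $i$ and $k$, define
\[
\nu_{ik}(b)=\min_{a:\,P_{X_i}(a)>0}P_{X_k|X_i}(b|a),\qquad
\theta=\min_{(i,k)}\sum_b\nu_{ik}(b).
\]
Thus $\theta$ is the least Doeblin coefficient of an edge, in either direction.
It is positive whenever the transition probabilities are positive.

\begin{theorem}\label{thm:rate}
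For every finite wiretapped Markov tree with maximum degree $\Delta$ and
$\theta>0$, and every $\mc A$,
\[
\frac{\theta^{2\Delta-2}}{2\Delta-1}\,\min_{e\in\mc E_{\mc A}}C_e
\ \le\ \CA\ \le\ \min_{e\in\mc E_{\mc A}}C_e .
\]
The upper bound also holds when $\theta=0$.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} In the cut defined by $e=ij$, leave Eve only $(Z_i,Z_j)$.
By~\eqref{eq:fact}, each side can generate its other variables from $X_i$ or
$X_j$. So $D_e\le C_e$.

\emph{Lower bound.} Color the edges so that two edges of the same color neither
meet nor are joined by an edge. Then $2\Delta-1$ colors suffice: in
breadth-first order, an edge conflicts with at most $2\Delta-2$ earlier ones.
Give each color an equal share of the samples.

Fix a color. Every terminal not incident to an edge of that color publishes its
observations. Let $e=ij$ have that color. All other neighbors of $i$ and $j$
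have then published. Terminal $i$ accepts a sample with probability
\[
\prod_{k:\ ik\in\mc E,\ k\ne j}\frac{\nu_{ik}(x_k)}{P_{X_k|X_i}(x_k|x_i)},
\]
and terminal $j$ uses the corresponding rule. Factor the source outward from
$e$. Acceptance replaces each transition leaving $i$ or $j$ by a function $\nu$
that does not involve $x_i$ or $x_j$. Hence both terminals accept with
probability at least $\theta^{2\Delta-2}$. Given acceptance,
$(X_i,X_j,Z_i,Z_j)$ has its original law and is independent of all other
observations and wiretaps.

By Lemma~\ref{lem:comp}(a), $i$ and $j$ obtain a key at any rate below
$\theta^{2\Delta-2}C_e$. This key stays secret if Eve is also given the
observations, wiretaps and private randomness of all other terminals. Those
variables determine the keys and messages of the other edges of this color. We
can therefore replace the keys by ideal ones one at a time, which shows that
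they are jointly secret. Different colors use independent samples. Finally,
propagate one edge key through $\mc E_{\mc A}$ by XOR, as
in~\cite[Protocol~1]{PS}.
\end{IEEEproof}

\begin{example}
For a path of uniform bits joined by binary symmetric channels with crossover
probability $0<p\le1/2$, we have $\theta=2p$. The factor in
Theorem~\ref{thm:rate} is then at least $4p^2/3$, for every length of the path
and all wiretaps.
\end{example}

\section{Extended Model: Gaussian Markov Trees}\label{sec:gauss}

Let $X_{\mc M}$ be a jointly Gaussian Markov tree of zero-mean, unit-variance
scalars, with edge correlations $|\rho_{ij}|<1$. Let $Z_j=\sqrt{s_j}X_j+N_j$,
where $s_j>0$ and the $N_j$ are independent standard normal noises. In this
model the two-terminal question can be answered too.

\begin{theorem}\label{thm:gauss}
For this source, $\CA>0$ if and only if
\[
\frac{2|\rho_{ij}|}{1-\rho_{ij}^2}>\sqrt{s_is_j}
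\qquad\text{for every }ij\in\mc E_{\mc A}.
\]
\end{theorem}
\begin{IEEEproof}
Off the diagonal, the inverse covariance matrix $\Lambda$ is supported on the
edges, and $\Lambda_{ij}=-\rho_{ij}/(1-\rho_{ij}^2)$. For an edge $ij$, put
$\kappa=|\Lambda_{ij}|/\sqrt{s_is_j}$.

\emph{Converse.} Suppose that $\kappa\le1/2$ on some edge of $\mc E_{\mc A}$.
Choose $a,b$ with $ab=-\Lambda_{ij}$ and $a^2/s_i=b^2/s_j=\kappa$. The noise in
$aZ_i/\sqrt{s_i}+bZ_j/\sqrt{s_j}$ has variance $2\kappa\le1$. By adding noise,
Eve obtains $J=aX_i+bX_j+N$ with $N$ standard normal. Conditioning on $J$ adds
$ab$ to $\Lambda_{ij}$ and leaves all other pairs of distinct terminals
unchanged. The two sides of the edge are then independent, and~\eqref{eq:two}
shows that this cut has capacity zero.

\emph{Achievability.} Suppose that $\kappa>1/2$. Let $u=s_i^{-1/2}$ and
$v=\pm s_j^{-1/2}$, with the sign chosen so that $\Lambda_{ij}uv<0$. Keep a
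sample if $X_i$ is within $\eta$ of $\pm u$, $X_j$ is within $\eta$ of $\pm v$,
and all other variables are within $\eta$ of zero. Terminals $i$ and $j$ read
$u,v$ as $0$ and $-u,-v$ as $1$. As $\eta\to0$, the quantities in
Lemma~\ref{lem:rep} satisfy
\[
r\to e^{-4\kappa},\qquad B^2\to e^{-(s_iu^2+s_jv^2)}=e^{-2}.
\]
Hence the pair rate is positive. If this holds on all of $\mc E_{\mc A}$,
Lemma~\ref{lem:comp}(b) gives $\CA>0$.
\end{IEEEproof}

\section{The Gap Between Cuts and Capacity}\label{sec:gap}

Protocol 1 may spend many samples on moving data inside a cluster. We now show
that a large loss relative to the cuts can be unavoidable.

Fix $0<\delta\le1/25$ and put $\rho=\sqrt\delta/20$. Let $X,Y$ be uniform signs
with $\Ex[XY]=\rho$. Let $M$ be a uniform sign and $S$ a uniform element of
$\{0,1\}$, with $(X,Y)$, $M$ and $S$ independent. The terminals observe
\[
X_1=X,\qquad X_2=(Y,M),\qquad X_3=(M,S).
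\]
This is a Tree-PIN on the path $1-2-3$. The three wiretaps act independently:
\begin{itemize}
\item $Z_1=X$ with probability $1/4$, and $Z_1$ is erased otherwise;
\item $Z_2=(0,M)$ with probability $\delta$, and $Z_2=(1,YM)$ otherwise;
\item $Z_3=ME$, where the sign $E$ equals $-1$ with probability $\delta S$.
\end{itemize}
Eve usually learns $YE$, a slightly corrupted copy of $Y$. Terminal 3 holds a
hint $S$ about the corruption. A party who knows both $Y$ and $S$ can exploit
this hint. Terminals 2 and 3, however, have little secret key with which to
bring the two together.

\begin{theorem}\label{thm:gap}
Each of the three cuts of this source has capacity at least $\delta^3/2000$,
whereas
\begin{equation}\label{eq:small}
\CM\le 23\,\delta^3h(\delta).
\end{equation}
Consequently, for every $R,\epsilon>0$ there is a finite wiretapped Markov
chain on three terminals with all cut capacities at least $R$ and
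$\CM\le\epsilon$.
\end{theorem}

\begin{IEEEproof}
Inequality~\eqref{eq:small} is proved in Appendix~\ref{app:gap}. Here we bound
the cuts.

Two of the cuts have $M$ on both sides, so by~\eqref{eq:two} their capacity is
at least $H(M|Z)$. When $Z_2=(1,YM)$, Eve's uncertainty about $M$ is her
uncertainty about $E$. The prior probability of $E=-1$ is $\delta/2$, and her
data change the odds by a factor of at most $(1+\rho)/(1-\rho)$. The posterior
probability therefore lies in $[\delta/4,\delta]$. This gives
$H(M|Z)\ge(1-\delta)h(\delta/4)\ge\delta/4$.

For the cut $\{1\},\{2,3\}$, the second party draws a sign $V$ with
\[
\Ex[V|Y,S]=Y\,k(S),\qquad k(0)=-(1-2\delta),\quad k(1)=1.
\]
Then $V$ is uniform, $\Ex[VX]=\delta\rho$, and $\Ex[V\,YE]=0$. We use the bounds
$r^2/(2\ln2)\le1-h(\frac{1+r}2)\le r^2$. They give
\[
I(V;X)\ge0.7\,\delta^2\rho^2,\qquad I(V;Z)\le\Ex\big[\Ex[V|Z]^2\big].
\]
Apart from an independent sign and its label, $(Z_2,Z_3)$ reveals $YE$ with
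probability $1-\delta$ and $E$ with probability $\delta$. If $Z_1$ is erased,
then $\Ex[V|Z]=0$ in both cases. The function $\Ex[V|X,YE]$ is odd in two
signs, hence linear, and $|\Ex[X\,YE]|\le\rho$. Its second moment is thus at
most $\delta^2\rho^2/(1-\rho^2)$. Also, $\Ex[V|X,E]=\rho X\,\Ex[k(S)|E]$ has
second moment $\rho^2\delta/(2-\delta)$. Therefore
\[
I(V;Z)\le\frac{\delta^2\rho^2}{4}
\Big(\frac{1-\delta}{1-\rho^2}+\frac1{2-\delta}\Big)\le\frac{\delta^2\rho^2}2 .
\]
By~\eqref{eq:two}, this cut has capacity at least
$0.2\,\delta^2\rho^2=\delta^3/2000$.

For the last assertion, treat $\lceil2000R/\delta^3\rceil$ independent samples
as one sample. All capacities are multiplied by this number. The cuts are then
at least $R$, and the WSK capacity is at most $23(2000R+1)h(\delta)$. This
tends to zero with $\delta$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

On a finite wiretapped Markov tree, the cuts decide whether a key can be
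generated. With positive transitions, single edges also determine the rate up
to a factor depending on the degree and the Doeblin coefficient. In general the
weakest cut overestimates the rate by an unbounded factor, already for three
terminals. For scalar Gaussian trees the feasibility condition is explicit. We
leave open the exact capacity of the chain $Z_1-X_1-X_2-Z_2$, and whether cuts
still decide feasibility when the wiretaps act on single terminals but the
graph has cycles.

\appendices

\section{Comparison of Channels}

The following lemma is a convenient form of the $\chi^2$ comparison
in~\cite{MP18}. We use the same symbol for a channel and its output.

\begin{lemma}\label{lem:chi}
Let $\ch C,\ch D$ be finite channels with input $\xi$, and let $c>0$. Suppose
that for every real function $\phi$ there is a real function $\psi$ such that,
for all values of $\xi$,
\[
\Ex[\psi(\ch D)|\xi]=\Ex[\phi(\ch C)|\xi],\qquad
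\Ex[\psi(\ch D)^2|\xi]\le c\,\Ex[\phi(\ch C)^2|\xi].
\]
Then $I(K;\ch C|U)\le c\,I(K;\ch D|U)$ whenever $(K,U)-\xi-(\ch C,\ch D)$.
\end{lemma}
\begin{IEEEproof}
For input laws $p,q$, put $q_\tau=q+\tau(p-q)$. Taylor's formula gives
$D(p\ch C\|q\ch C)=\log e\int_0^1(1-\tau)\chi_{\ch C}(\tau)\,d\tau$, where
\[
\chi_{\ch C}(\tau)=\sum_w\frac{(p\ch C(w)-q\ch C(w))^2}{q_\tau\ch C(w)}
=\sup_\phi\big\{2(\Ex_p\phi-\Ex_q\phi)-\Ex_{q_\tau}\phi^2\big\}.
\]
The expression in braces is at most
$2(\Ex_p\psi-\Ex_q\psi)-c^{-1}\Ex_{q_\tau}\psi^2\le c\,\chi_{\ch D}(\tau)$.
Take $p=P_{\xi|K,U}$ and $q=P_{\xi|U}$, and average over $(K,U)$.
\end{IEEEproof}

\section{Proof of the Upper Bound in Theorem~\ref{thm:gap}}\label{app:gap}

Fix protocols achieving a rate $R$, and write $K=K_1$. We gradually replace
part of Eve's observation by a wiretap on $Y$ whose noise does not depend on
the hint. After the replacement she knows the key. The cost of the replacement
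is controlled by the small amount of secrecy between terminals 2 and 3.

\paragraph*{\textbf{The interpolation}}
On the input $\xi=(X,Y,M,S)$ define the following channels:
\begin{itemize}
\item $\ch M$ outputs $ME$;
\item $\ch W$ outputs $(X,YE,ME)$;
\item $\ch H$ outputs $M$ if $E=-1$, and a blank otherwise;
\item $\ch C$ outputs $(X,\tilde Y)$, where $\tilde Y$ is $Y$ flipped
independently with probability $1/4$;
\item $\ch R_0$ uses $\ch W$ or $\ch H$, each with probability $1/2$;
\item $\ch R_1$ uses $\ch C$ with probability $1/5$, and outputs a blank
otherwise.
\end{itemize}
Every random choice between channels is independent of the source and is
included in the output. For $\lambda\in[0,1]$ and $a\in[\frac1{10},\frac15]$,
let $O_{\lambda,a}$ be obtained by applying to each sample, independently,
\[
\ch W,\ \ch R_0,\ \ch R_1,\ \ch M\quad\text{with probabilities}\quad
a,\ \ 2\delta(1-\lambda),\ \ 2\delta\lambda,\ \ 1-a-2\delta .
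\]
Put $f(\lambda,a)=H(K|\F,O_{\lambda,a})$.

Eve can produce $O_{0,a}$. She always has $\ch M$. She has $\ch H$ when
$Z_2=(0,M)$, which occurs with probability $\delta$. She has $\ch W$ when
$Z_2=(1,YM)$ and $Z_1=X$, which occurs with probability
$(1-\delta)/4\ge a+\delta$. By~\eqref{eq:fano},
\begin{equation}\label{eq:start}
nR\le f(0,a)+o(n).
\end{equation}
Here and below, the $o(n)$ terms are uniform in $a$.

\paragraph*{\textbf{Step 1: the key is known at $\lambda=1$}}
Let $\alpha=\sqrt{1/20}$ and $\beta=\sqrt{\delta/20}$, so that
$\alpha\beta=\rho$. Following Wyner~\cite{Wyner}, realize $X,Y$ as
conditionally independent given a uniform sign $J$, with $\Ex[X|J]=\alpha J$
and $\Ex[Y|J]=\beta J$. Regard $J$ as the output of a channel from $(X,Y)$.
Then
\[
\Ex[J|\xi]=\frac{\alpha X+\beta Y}{1+\rho XY}=\alpha'X+\beta'Y,\qquad
\alpha'=\alpha\frac{1-\beta^2}{1-\rho^2}\le\alpha,\quad
\beta'=\beta\frac{1-\alpha^2}{1-\rho^2}\le\beta .
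\]
On one sample of $O_{1,a}$, let $w=\alpha'X/a$ if $\ch W$ is used, let
$w=5\beta'\tilde Y/\delta$ if $\ch C$ is used, and let $w=0$ otherwise. Since
$\ch C$ is used with probability $2\delta/5$,
\[
\Ex[w|\xi]=\Ex[J|\xi],\qquad
\Ex[w^2|\xi]\le\alpha^2/a+10\beta^2/\delta\le1 .
\]
For $\phi=c_0+c_1J$ take $\psi=c_0+c_1w$. Lemma~\ref{lem:chi} then applies with
$c=1$. Using it one sample at a time gives $f(1,a)\le H(K|\F,J^n)$. Given $J$,
the variable $X$ is independent of $(Y,M,S)$. By the product property, $K_1$
and $K_2$ are independent given $(\F,J^n)$. Hence
\begin{equation}\label{eq:end}
f(1,a)\le H(K_1|K_2)=o(n).
\end{equation}

\paragraph*{\textbf{Step 2: the cost of replacing one sample}}
Suppose that $(K,U)$ is conditionally independent of the channel noise given
$\xi$. We claim that
\begin{equation}\label{eq:one}
I(K;\ch R_1|U)\le I(K;\ch R_0|U)+\frac{\delta^2}2\,I(K;X,Y|M,S,U).
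\end{equation}
Let $\ch H^+$ act like $\ch H$, except that when $E=-1$ it also reveals $(X,Y)$
with probability $\delta$. Let $\ch R_0^+$ be $\ch R_0$ with $\ch H^+$ in place
of $\ch H$. The law of $(K,U,\xi)$ given $E=-1$ equals its law given $S=1$, and
$\Pr\{E=-1\}=\delta\Pr\{S=1\}$. By the chain rule, the right side
of~\eqref{eq:one} is therefore at least $I(K;\ch R_0^+|U)$. Since
$I(K;\ch R_1|U)=\frac15I(K;\ch C|U)$, it suffices to verify the hypothesis of
Lemma~\ref{lem:chi} for $\ch C$ and $\ch R_0^+$ with $c=5$.

Given $\phi$, define
\[
\bar\phi(x,y)=\tfrac34\phi(x,y)+\tfrac14\phi(x,-y),\qquad
q(x,y)=\tfrac34\phi(x,y)^2+\tfrac14\phi(x,-y)^2,
\]
and $d(x,y)=\bar\phi(x,y)-\bar\phi(x,-y)$. The Cauchy--Schwarz inequality gives
\[
\bar\phi(x,y)^2\le q(x,y),\qquad \bar\phi(x,-y)^2\le3q(x,y),\qquad
d(x,y)^2\le\tfrac43q(x,y).
\]
Set $\psi=2\bar\phi(X,YE)$ when $\ch W$ is used. Set $\psi=2d(X,Y)/\delta$ when
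$\ch H^+$ is used and reveals $(X,Y)$, which has conditional probability
$\delta^2S/2$. Set $\psi=0$ otherwise. Then
\[
\Ex[\psi|\xi]=(\bar\phi-\delta Sd)+\delta Sd=\bar\phi,\qquad
\Ex[\psi^2|\xi]\le2(1+2\delta)q+\tfrac83q\le5q .
\]
This proves~\eqref{eq:one}.

Write $X_{(\ell)},Y_{(\ell)},\ldots$ for the variables of sample $\ell$. Let
$U_\ell$ consist of $\F$ and all entries of $O_{\lambda,a}$ except the
$\ell$th, and put
\[
\Sigma(\lambda,a)=\sum_{\ell=1}^n
I(K;X_{(\ell)},Y_{(\ell)}|M_{(\ell)},S_{(\ell)},U_\ell).
\]
The function $f$ is affine in the channel probabilities of each single sample.
Differentiating and using~\eqref{eq:one} gives
$\partial_\lambda f\ge-\delta^3\Sigma$. Together with~\eqref{eq:start}
and~\eqref{eq:end}, this yields
\begin{equation}\label{eq:int}
nR\le\delta^3\int_0^1\Sigma(\lambda,a)\,d\lambda+o(n).
\end{equation}

\paragraph*{\textbf{Step 3: averaging over $a$}}
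Fix $\lambda$. Let $\Theta=(K,S^n)$ and $g(a)=H(\Theta|\F,O_{\lambda,a})$.
Increasing $a$ replaces $\ch M$ by $\ch W$, so
\[
-g'(a)=\sum_\ell
I(\Theta;X_{(\ell)},Y_{(\ell)}E_{(\ell)}|M_{(\ell)}E_{(\ell)},U_\ell).
\]
For each sample, omitting its index,
\begin{align*}
I(K;X,Y|M,S,U)&\le I(\Theta;X,Y|M,U)\\
&\le I(\Theta;X,Y|M,E,U)+H(E)\\
&\le I(\Theta;X,YE|ME,U)+2H(E).
\end{align*}
Hence $\Sigma(\lambda,a)\le-g'(a)+2nH(E)$.

Write $O=O_{\lambda,1/10}$. We can generate $O_{\lambda,1/5}$ from
$(O,X^n,Y^n,M^n,E^n)$ by upgrading randomly chosen uses of $\ch M$ to $\ch W$.
Therefore
\begin{align*}
g(\tfrac1{10})-g(\tfrac15)&\le I(\Theta;X^n,Y^n,M^n,E^n|\F,O)\\
&\le H(M^n,E^n|O)+H(K)+I(S^n;X^n,Y^n|M^n,E^n,\F,O).
\end{align*}
The last term is zero. Indeed, given $(M^n,E^n)$, the source law factors into a
function of $(X^n,Y^n)$ and a function of $S^n$. By the product property the
transcript preserves this factorization. So does $O$, whose conditional law
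then depends only on $(X^n,Y^n)$.

Each entry of $O$ contains $ME$ with probability at least $1-2\delta$. Thus
$H(M^n,E^n|O)\le n(H(E)+2\delta)$. Also $H(K)\le nR+o(n)$.
Averaging~\eqref{eq:int} over $a\in[\frac1{10},\frac15]$ and letting
$n\to\infty$ gives
\[
R\le\delta^3\big(12H(E)+20\delta+10R\big).
\]
Finally, $H(E)=h(\delta/2)\le h(\delta)$ and $2\delta\le h(\delta)$. Hence
$(1-10\delta^3)R\le22\,\delta^3h(\delta)$, which implies~\eqref{eq:small}.
\hfill$\blacksquare$

\end{document}
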